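# A Characterization of Uniformly Elicitable Linear Properties

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a proper scoring rule with a fixed budget can enforce accuracy on the probabilities of all events in a class at once. An error of $\epsilon$ on any one event should cost the forecaster at least $\delta(\epsilon)>0$, whatever the true distribution. With one observed outcome, the setting of Bregman scores, this is possible exactly when the class has finite Littlestone dimension. It therefore fails even for the distribution function of a real variable. Our main result is that finitely many independent observations suffice exactly when the class has finite VC dimension $d$, and that $\max\{d,2\}$ observations are then enough for all accuracies simultaneously. This number is optimal for every $d\ge1$. The proof uses the hypergraph removal lemma. We also give an explicit rule with $d+2$ observations whose penalty is polynomial in $\epsilon$, and we apply the results to prediction markets.

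## 1. Introduction

A scoring rule pays a forecaster according to her report and an observed outcome. It is *proper* if the truth maximizes her expected payment. Often we care about the probabilities of a specified class $H$ of events, such as the securities listed in a market. These probabilities form a *linear property* of the distribution. Abernethy and Frongillo (2012) showed that the proper scoring rules for a finite-dimensional linear property are the Bregman scores, under a differentiability condition later removed by Frongillo and Kash (2015). In particular, every such property has a strictly proper rule.

That work was motivated by large outcome spaces with many securities. There, strict properness alone says little. Payments must be bounded, and a bounded rule may charge almost nothing for a gross error. The question of Lambert et al. (2008), which properties can be elicited, thus has a second form:

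*For which classes $H$ can a fixed budget make every substantial error substantially costly?*

We call such classes *uniformly elicitable*. The half-lines in $\mathbb R$ already cause trouble. For every bounded proper rule and every $\delta>0$, there is a true distribution and a forecast that misstates some $\Pr(Y\le t)$ by more than $1/4$ at a cost below $\delta$. No choice of Bregman divergence avoids this.

We show that a few more observations remove the obstacle. This is expected if their number may grow with the accuracy: for a class of VC dimension $d$, one can compare the report with the empirical distribution of $O(d/\epsilon^2)$ observations. Our main theorem says that $\max\{d,2\}$ observations suffice, with a single exactly proper rule, for every $\epsilon$. For some classes no smaller number works.

## 2. Previous Work and a Discussion of Results

### 2.1. Bounded Budgets and Many Securities

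Hanson (2003) turned scoring rules into prediction markets, and Abernethy et al. (2013) studied the tradeoff between a market maker's worst-case loss and its liquidity. The tradeoff is especially difficult for interval securities. Gao and Chen (2010) proved an impossibility result for bounded loss under natural pricing axioms. Dudík et al. (2021) obtained bounded loss by letting liquidity decrease at finer resolutions. Li et al. (2022) optimized the incentives of a bounded rule for a given information structure. All these mechanisms settle on one outcome.

### 2.2. Convexity and Online Learning

The regret of a Bregman score is a Bregman divergence, so uniform incentives amount to uniform convexity. Pisier (1975) related uniform convexity to martingale inequalities. Srebro et al. (2011) and Gatmiry et al. (2025) related it to online learnability. Our one-observation result combines this established method with a sharp inequality of Alon et al. (2021). It serves as the baseline for the rest of the paper.

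### 2.3. Eliciting with Several Observations

Casalaina-Martin et al. (2017) introduced multi-observation elicitation and showed that extra observations can reduce the report dimension for nonlinear properties. Aznag et al. (2026) study the number of samples needed in peer prediction. Linear properties are elicitable with one observation, so extra observations might seem useless for them.

The following example shows otherwise. Given a report $\nu$, choose a random event $A$, observe fresh independent outcomes $\omega,\omega'\sim\mu$, and pay

$$-\big(\mathbf 1_A(\omega)-\nu(A)\big)\big(\mathbf 1_A(\omega')-\nu(A)\big). \tag{1}$$

This standard product estimator has expectation $-\mathbb E(\mu(A)-\nu(A))^2$. It is proper *even if the choice of $A$ depends on the report*.

On the line, draw $t\sim\nu$ and let $A$ be $(-\infty,t)$ or $(-\infty,t]$ with equal probability. This gives a Cramér–von Mises criterion. If the two distribution functions differ by more than $\epsilon$ somewhere, integrating over the adjacent quantiles of $\nu$ gives a regret of at least $\frac12\int_0^\epsilon u^2\,du=\epsilon^3/6$.

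The example works because a bounded number of quantiles approximate every half-line from inside and outside. General VC classes have no such bound, as finite projective planes show (cf. Alon et al., 1987).

### 2.4. Uniform Elicitation and Our Results

Let $\operatorname{obs}(H)$ be the least number of observations with which $H$ is uniformly elicitable. Theorem 14 gives the following trichotomy.

| Class | Observations needed |
|---|---|
| Finite Littlestone dimension | $1$ |
| Infinite Littlestone dimension, VC dimension $d<\infty$ | between $2$ and $\max\{d,2\}$ |
| Infinite VC dimension | no finite number |

The upper bound is sharp. For countable outcome spaces, Theorem 6 also characterizes $\operatorname{obs}(H)\le m$ for each $m$. Theorems 9 and 13 show that, with $2d+1$ observations, the best penalty guaranteed for all classes of VC dimension $d$ has order $\epsilon^{\Theta(d)}$ as $\epsilon\to0$. To our knowledge, these multi-observation results are new.

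The proofs borrow several ideas. Theorem 6 adapts the slicing method of Lancien (1995). Lemma 8 combines the symmetrization of Vapnik and Chervonenkis (1971) with a count like that in the fractional Helly theorem of Matoušek (2004). Theorem 12 uses the disagreement region from active learning (Cohn et al., 1994). Its division into two mechanisms was suggested by the decomposition into stable and distal parts in model theory (Simon, 2020).

We allow the forecaster to report a distribution. This strengthens our lower bounds. When $H$ determines the distribution, as half-lines, boxes and halfspaces do, it is the same as reporting the linear property. For other classes our rules may use information beyond the property, and we leave open whether that can be avoided. We make no claim of computational efficiency.

## 3. Definitions

Let $(\Omega,\Sigma)$ be a measurable space, $\mathcal P$ the set of all probability measures on it, and $H\subseteq\Sigma$ a nonempty countable class. Countability serves only to ensure measurability. It also covers classes, such as all halfspaces, whose events are pointwise limits of a countable subclass.

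We identify events with their indicators. The linear property of interest is $\Gamma_H(\mu)=(\mu(h))_{h\in H}$, and errors are measured by

$$\|\mu-\nu\|_H=\sup_{h\in H}|\mu(h)-\nu(h)|.$$

For bounded measurable $a:\Omega^m\to\mathbb R$, write $a(\mu)=\int a\,d\mu^m$. Total variation distance, denoted $\mathrm{TV}$, takes values in $[0,1]$.

**Definition 1** An *$m$-observation scoring rule* assigns to each $\nu\in\mathcal P$ a measurable function $s[\nu]:\Omega^m\to[0,1]$. The *regret* of report $\nu$ under $\mu$ is $s[\mu](\mu)-s[\nu](\mu)$. The rule is *proper* if the regret is always nonnegative.

**Definition 2** A rule has *margin $\delta$ at accuracy $\epsilon$* if the regret is at least $\delta$ whenever $\|\mu-\nu\|_H>\epsilon$. Let $\delta_m(H,\epsilon)$ be the supremum of these margins over proper $m$-observation rules. The class $H$ is *uniformly elicitable with $m$ observations* if one proper rule has a positive margin at every $\epsilon>0$. The least such $m\ge1$ is $\operatorname{obs}(H)$, which is $\infty$ if there is none.

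It suffices to treat one accuracy at a time. If $s_j$ is a proper rule with positive margin at accuracy $2^{-j}$, then $\sum_{j\ge1}s_j/(j(j+1))$ works at every accuracy. Hence $\operatorname{obs}(H)\le m$ if and only if $\delta_m(H,\epsilon)>0$ for all $\epsilon>0$.

**Definition 3** The *VC dimension* $\operatorname{VC}(H)$ is the supremum of the sizes of finite sets $S$ that are *shattered*, meaning that every subset of $S$ is a trace $h\cap S$. The *dual Littlestone dimension* $L(H)$ is the supremum of the depths of complete binary trees labelled as follows. Internal nodes carry events of $H$ and leaves carry outcomes. A leaf's outcome lies in an ancestor's event exactly when the leaf is in that ancestor's right subtree.

By the Sauer–Shelah lemma, a class of VC dimension $d$ has at most $(n+1)^d$ traces on $n$ points. The number $L(H)$ is finite exactly when the usual dimension of Littlestone (1988) is finite. Indeed, by a theorem of Shelah, both conditions are equivalent to the absence of arbitrarily long threshold patterns (see Alon et al., 2019).

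## 4. Uniformly Elicitable Properties

### 4.1. Menus and Trees

We begin with a revelation principle, which lets us design a margin first and obtain exact properness afterwards.

**Lemma 4** *Let $\mathcal A$ be a nonempty family of measurable functions from $\Omega^m$ into a fixed interval of length $b$, and put $G(\mu)=\sup_{a\in\mathcal A}a(\mu)$. Suppose that*

$$G(\mu)-a(\mu)+G(\nu)-a(\nu)\ge\delta \tag{2}$$

*for all $a\in\mathcal A$ whenever $\|\mu-\nu\|_H>\epsilon$. Then $\delta_m(H,\epsilon)\ge\delta/b$.*

*In particular, if a possibly improper rule with values in such an interval has margin $\delta$ at accuracy $\epsilon$, then $\delta_m(H,2\epsilon)\ge\delta/b$.*

**Proof** Replacing $\mathcal A$ by its convex hull preserves $G$ and (2). Fix $\nu$ and choose $a_n\in\mathcal A$ with $a_n(\nu)\to G(\nu)$. The sequence is bounded in $L^2(\nu^m)$. By weak compactness and Mazur's lemma, we may pass to convex combinations of its tails that converge $\nu^m$-almost everywhere.

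Define $s[\nu]=\liminf_n a_n$ pointwise. Then $s[\nu](\nu)=G(\nu)$, and Fatou's lemma gives

$$s[\nu](\mu)\le\liminf_n a_n(\mu)\le G(\mu)$$

for every $\mu$. If $\|\mu-\nu\|_H>\epsilon$, then (2) improves the last bound to $G(\mu)-\delta$. Rescaling to $[0,1]$ proves the first claim.

For the second, let $\mathcal A$ consist of the payment functions of the given rule. If $\|\mu-\nu\|_H>2\epsilon$, every report is more than $\epsilon$ from $\mu$ or from $\nu$. So one of the two nonnegative differences in (2) is at least $\delta$. ■

The obstruction to a margin is a long sequence of changes in belief that $m$ observations barely detect on average.

**Definition 5** An *$(\epsilon,\gamma)$-tree of order $m$ and depth $T$* is a finite rooted tree with all leaves at depth $T$. Its nodes are labelled by distributions, and each internal node has a probability distribution on its children. At each internal node $\nu$, every child $\mu$ satisfies $\|\mu-\nu\|_H>\epsilon$, and the average over children satisfies $\mathrm{TV}(\nu^m,\mathbb E\mu^m)\le\gamma$.

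**Theorem 6** *If such a tree exists with $T\ge1$, then*

$$\delta_m(H,\epsilon)\le\gamma+1/T. \tag{3}$$

*If $\Omega$ is countable and $\Sigma=2^\Omega$, then $\operatorname{obs}(H)\le m$ if and only if for every $\epsilon>0$ there are $\gamma>0$ and $T$ for which no such tree exists.*

**Proof** Let $s$ have margin $\delta$ and put $G(\mu)=s[\mu](\mu)\in[0,1]$. At an internal node $\nu$,

$$\mathbb E\,G(\mu)\ge\delta+\mathbb E\,s[\nu](\mu)\ge G(\nu)+\delta-\gamma.$$

Summing over levels gives (3), and with it the "only if" direction.

Conversely, suppose there is no tree for $\epsilon,\gamma,T$, where we may assume $\gamma\le1$. Let $j(\nu)<T$ be the greatest depth of an $(\epsilon,\gamma)$-tree of order $m$ rooted at $\nu$. Consider the distributions $\mu$ with $\|\mu-\nu\|_H>\epsilon$ and $j(\mu)\ge j(\nu)$. Every finite mixture of their $m$th powers is more than $\gamma$ from $\nu^m$, since otherwise $\nu$ would be the root of a deeper tree. Separation in $\ell^1(\Omega^m)$ gives $k_\nu:\Omega^m\to[0,1]$ with $k_\nu(\mu)\ge k_\nu(\nu)+\gamma$ for all these $\mu$.

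Put $v_j=(\gamma/4)^{j+1}$ and, with $j=j(\nu)$, define

$$s[\nu]=v_j-\frac{2v_j}{\gamma}\big(k_\nu-k_\nu(\nu)\big).$$

These functions take values in $[-1,1]$. Let $\|\mu-\nu\|_H>\epsilon$ and $i=j(\mu)$. If $i\ge j$, the regret is at least $v_i-v_j+2v_j\ge v_j$. If $i<j$, then $v_i\ge4v_j/\gamma$, and the regret is at least $v_i-v_j-2v_j/\gamma\ge v_j$. The margin is therefore at least $v_{T-1}$, and Lemma 4 applies. ■

### 4.2. One Observation

We use the sequential Rademacher bound of Alon et al. (2021), applied to the dual set system. Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs, and let each $h_t\in H\cup\{\emptyset\}$ be *predictable*, that is, a function of the earlier signs. The bound states that, for an absolute constant $c_0$,

$$\mathbb E\Big\|\sum_{t\le T}\sigma_th_t\Big\|_\infty\le c_0\sqrt{L(H)\,T}. \tag{4}$$

**Theorem 7** *There is an absolute constant $c>0$ such that, for $L=L(H)\ge1$ and $0<\epsilon\le1/4$,*

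$$c\,\epsilon^2/L\le\delta_1(H,\epsilon)\le64\,\epsilon^2/L.$$

*In particular, $\delta_1(H,\epsilon)=0$ if $L=\infty$.*

**Proof** For the upper bound, take a tree of depth $\ell$ as in Definition 3. Give each node the distribution of the outcome at a uniform leaf below it. A node with event $h$ is then the midpoint of its children $\mu_0,\mu_1$, where $\mu_0(h)=0$ and $\mu_1(h)=1$.

Cut this segment into $2k$ equal steps, where $k=\lfloor1/(4\epsilon)\rfloor\ge1/(8\epsilon)$. Each step has length greater than $\epsilon$. If $s$ has margin $\delta$, then $G(\mu)=s[\mu](\mu)$ has second differences at least $2\delta$ along these steps, because $s[\nu](\mu)$ is linear in $\mu$. So the average of $G$ at the children exceeds its value at the parent by at least $\delta k^2$. Summing over levels gives $\delta k^2\ell\le1$.

For the lower bound, let $L<\infty$, $T=\lceil64c_0^2L/\epsilon^2\rceil$ and $\eta=1/(c_0\sqrt{LT})$. For a finite linear combination $q$ of events in $H$, define the cost

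$$C(q)=\sup\ \mathbb E\Big[2\Big\|q+\eta\sum_{t\le\tau}\sigma_th_t\Big\|_\infty-\frac{2\tau}{T}\Big].$$

The supremum is over predictable $h_t\in H$ and bounded stopping times $\tau$.

Split time into blocks of length $T$, and replace $h_t$ by $\emptyset$ after time $\tau$. Applying (4) conditionally to each block that is entered gives $\eta\,\mathbb E\|\sum_{t\le\tau}\sigma_th_t\|_\infty\le1+\mathbb E\tau/T$. Together with the choice $\tau=0$, this shows

$$2\|q\|_\infty\le C(q)\le2\|q\|_\infty+2.$$

Taking a first step with $h$ and then continuing almost optimally shows

$$C(q+\eta h)+C(q-\eta h)\le2C(q)+4/T.$$

Let $a_q=q-C(q)$ and $G(\mu)=\sup_qa_q(\mu)$. Since $a_0\ge-2$ and $a_q\le-\|q\|_\infty$, restricting to $\|q\|_\infty\le2$ does not change $G$. The remaining functions take values in $[-8,0]$. If $\mu(h)-\nu(h)>\epsilon$, then

$$G(\mu)+G(\nu)\ge a_{q+\eta h}(\mu)+a_{q-\eta h}(\nu)\ge a_q(\mu)+a_q(\nu)+\eta\epsilon-4/T.$$

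Since $\eta\epsilon\ge8/T$, Lemma 4 gives $\delta_1(H,\epsilon)\ge1/(2T)$. ■

### 4.3. An Explicit Rule for VC Classes

A VC class has a finite approximating subclass under any report $\nu$. The difficulty is that the true distribution may concentrate on an approximation error, and these errors may together cover $\Omega$. The next lemma shows that they cover few *tuples* of length greater than $d$.

**Lemma 8** *Let $\operatorname{VC}(H)\le d$ and $m>d\ge1$. For every $\nu\in\mathcal P$ and $n\ge m$ there are a subclass $K\subseteq H$ with $|K|\le(n+1)^d$ and a map $g:H\to K$ such that*

$$B=\bigcup_{h\in H}\big(h\triangle g(h)\big)^m\quad\text{satisfies}\quad\nu^m(B)\le b\,n^{d-m}(\log n)^m,$$

*where $b$ depends only on $d$ and $m$. Moreover, $\nu(h\triangle g(h))\le\nu^m(B)^{1/m}$ for every $h$.*

**Proof** Draw independent samples $X,Y\sim\nu^n$. Enumerate $H$, and let $g_X(h)$ be the first event agreeing with $h$ on $X$. This map has at most $(n+1)^d$ values. Let $B_X$ be the corresponding set, which is jointly measurable in $X$ and the tuple. Put $\Pi=(2n+1)^d$ and $k=\lceil(2d+m)\log_2(2n+1)\rceil$.

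Call $(X,Y)$ *exceptional* if two events agree on $X$ but disagree at more than $k$ entries of $Y$. Swapping each pair $X_i,Y_i$ independently with probability $1/2$ preserves the joint law. For a fixed pair of traces on the $2n$ entries, the swaps produce this pattern with probability at most $2^{-k}$. Thus the sample is exceptional with probability at most $\Pi^22^{-k}$.

The index set $\{i:Y_i\in h\triangle g_X(h)\}$ is determined by the trace of $h$ on $(X,Y)$. For a sample that is not exceptional, there are therefore at most $\Pi$ such sets, each of size at most $k$. So at most $\Pi k^m$ ordered tuples of distinct indices select a member of $B_X$ from $Y$. Taking expectations,

$$\mathbb E\,\nu^m(B_X)\le\Pi^22^{-k}+\frac{\Pi k^m}{n(n-1)\cdots(n-m+1)}\le b\,n^{d-m}(\log n)^m.$$

Some $X$ achieves this bound. The last assertion holds because $(h\triangle g(h))^m\subseteq B$. ■

**Theorem 9** *Let $\operatorname{VC}(H)\le d$ with $d\ge1$. There is $c_d>0$, depending only on $d$, such that for $0<\epsilon\le1$,*

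$$\delta_{d+2}(H,\epsilon)\ge c_d\,\epsilon^{d^2+2d+2}\qquad\text{and}\qquad\delta_{2d+1}(H,\epsilon)\ge c_d\,\epsilon^{4d+1}.$$

**Proof** Fix $m>d$. We construct a rule with $m+1$ observations. Given $\nu$, apply Lemma 8 with $n$ large enough that its bound is at most $(\epsilon/4)^m$. Choose an event $A$ in one of two ways, each with probability $1/2$.

1. Choose $A$ uniformly from $K$.
2. Choose $j$ uniformly from $\{0,\dots,m-1\}$. Form $x\in\Omega^{m-1}$ from the first $j$ observations and $m-1-j$ independent draws from $\nu$. Let $A=B_x:=\{y:(x,y)\in B\}$.

Pay (1) using the last two observations, averaged over the auxiliary randomness. The payment lies in $[-1,1]$, and the regret is $\mathbb E(\mu(A)-\nu(A))^2\ge0$.

Suppose $|\mu(h)-\nu(h)|>\epsilon$ and write $g=g(h)$. Since $\nu(h\triangle g)\le\epsilon/4$, either $|\mu(g)-\nu(g)|\ge\epsilon/4$ or $\mu(h\triangle g)\ge\epsilon/2$. In the second case, symmetry of $B$ and a telescoping sum give

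$$\sum_{j=0}^{m-1}\mathbb E_{x\sim\mu^j\times\nu^{m-1-j}}\big[\mu(B_x)-\nu(B_x)\big]=\mu^m(B)-\nu^m(B)\ge(\epsilon/4)^m.$$

By Jensen's inequality, in either case the regret is at least

$$\frac12\min\Big\{\frac{\epsilon^2}{16(n+1)^d},\ \frac{(\epsilon/4)^{2m}}{m^2}\Big\}.$$

For $m=d+1$ we may take $n=O_d(\epsilon^{-(d+2)})$. For $m=2d$ we may take $n=O_d(\epsilon^{-3})$. These choices give the two bounds. ■

### 4.4. The Optimal Number of Observations

Lemma 8 fails for $m=d$. The lines of a finite projective plane have VC dimension two and small uniform measure, yet they cover all pairs of points. We will show that a substitute holds wherever the class also contains an event covering the whole region, and we will pay the forecaster to find such regions.

A *face* of $x\in\Omega^{d+1}$ is a $d$-tuple obtained by deleting one coordinate. Call $x$ a *simplex of* $E\subseteq\Omega^d$ if all its faces belong to $E$. Repeated coordinates are allowed.

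**Lemma 10 (Simplex removal)** *For every $d\ge2$ and $\beta>0$ there is $\theta>0$ with the following property. Let $\pi$ be a probability measure on any measurable space $\Omega$, and let $E\subseteq\Omega^d$ be measurable. If the simplices of $E$ have $\pi^{d+1}$-measure at most $\theta$, then some measurable $B$ with $\pi^d(B)\le\beta$ contains a face of every simplex of $E$.*

**Proof** For uniform measures on finite sets, this is the hypergraph removal lemma applied to $d+1$ copies of the set (Gowers, 2007; Nagle et al., 2006; Rödl and Skokan, 2004; see Tao, 2006, for the partite form). We pass to general measures by the usual approximation.

Let $\theta_0$ be the finite constant for $\beta_0=\beta/(2d+2)$. Set $\theta=\theta_0/2$ and $\xi=\min\{\beta/4,\theta/(d+2)\}$. Choose a finite measurable partition of $\Omega$ and a union $E'$ of product cells with $\pi^d(E\triangle E')\le\xi$.

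Replace each cell by a nonempty finite set. Choose the relative sizes so that every union of product cells, in $d$ or $d+1$ coordinates, changes measure by at most $\xi$. The finite copy of $E'$ has simplex density at most $\theta+(d+2)\xi\le\theta_0$. So a set $B_0$ of density at most $\beta_0$ contains a face of each of its simplices.

Let $B'\subseteq\Omega^d$ be the union of the product cells in whose finite copies $B_0$ has density at least $1/(d+1)$. Then $\pi^d(B')\le(d+1)\beta_0+\xi$. Given a simplex $x$ of $E'$, replace each coordinate by an independent uniform point in the copy of its cell. The result always has a face in $B_0$, so some particular face lies in $B_0$ with probability at least $1/(d+1)$. The corresponding face of $x$ lies in $B'$. Thus $B=B'\cup(E\setminus E')$ works. ■

**Lemma 11** *For every $d\ge2$ and $\beta>0$ there is $\eta\in(0,1]$ with the following property. Let $\mathcal D$ be a countable class of events in a probability space $(Z,\pi)$, with $\operatorname{VC}(\mathcal D)\le d$ and $Z\in\mathcal D$. Then there is a measurable $B\subseteq Z^d$ with $\pi^d(B)\le\beta$ such that*

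$$\mu^d(B)\ge\frac{\mu(D)^d}{d+1}$$

*for every finite measure $\mu$ on $Z$ and every $D\in\mathcal D$ with $\pi(D)\le\eta$.*

**Proof** Take $\theta\le1$ from Lemma 10 and put $\eta=\theta/((d+1)2^d)$. Call $D\in\mathcal D$ *small* if $\pi(D)\le\eta$. We may assume a small set exists. Let $E$ be the union of $D^d$ over small $D$. For a tuple $y$, possibly empty, let $D_y$ be the first small set containing its entries, or $\emptyset$ if there is none.

Let $x$ be a simplex of $E$. For each proper subset $I$ of its $d+1$ indices, the small set $D_{x_I}$ contains the entries of $x_I$. We claim that

$$x_j\in D_{x_I}\quad\text{for some }I\text{ and some }j\notin I. \tag{5}$$

Otherwise the entries of $x$ are distinct, and the sets $D_{x_I}$ cut out all their proper subsets. The event $Z$ cuts out the full set. This shatters $d+1$ points, a contradiction.

For $x\sim\pi^{d+1}$ and fixed $j\notin I$, independence gives $\Pr(x_j\in D_{x_I})\le\eta$. There are $(d+1)2^d$ pairs $(I,j)$, so by (5) the simplices have measure at most $\theta$. Let $B$ be given by Lemma 10. If $D$ is small, every member of $D^{d+1}$ has a face in $B$. Hence $\mu(D)^{d+1}\le(d+1)\mu(D)\mu^d(B)$. ■

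**Theorem 12** *If $\operatorname{VC}(H)\le d$ and $d\ge2$, then $\operatorname{obs}(H)\le d$. Moreover, $\delta_d(H,\epsilon)$ has a positive lower bound depending only on $d$ and $\epsilon$.*

**Proof** By Lemma 4, it suffices to construct a possibly improper rule at each accuracy $\epsilon\in(0,1]$, with range and positive margin depending only on $d$ and $\epsilon$.

*Constants.* Put $c=\epsilon/10$ and $\beta=c^d/(2d+2)$. Take $\eta$ from Lemma 11 for $\beta/2$. By Lemma 8 with $m=d+1$, there is $N=N(d,\epsilon)$ such that every $\nu$ admits a subclass $K\subseteq H$ of size at most $N$ and a map $g:H\to K$ with

$$\nu(h\triangle g(h))\le c\eta\quad\text{for all }h\in H. \tag{6}$$

Set $M=2^{N+1/c+2}$ and $\lambda=c^2/(2M)$.

*The disagreement region.* For a finite nonempty $F\subseteq H$, let $U_F$ be the set of outcomes on which the events of $F$ do not all agree. Define

$$\Phi(F,\mu)=\mu(U_F)-c|F|,\qquad V(\mu)=\sup_F\Phi(F,\mu).$$

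For $f\in F$ and $h\in H$ we have $U_{F\cup\{h\}}=U_F\cup(h\triangle f)$. Therefore

$$\mu\big((h\triangle f)\setminus U_F\big)\le c+V(\mu)-\Phi(F,\mu). \tag{7}$$

*The rule.* Given $\nu$, choose $F$ with $\Phi(F,\nu)\ge V(\nu)-\lambda\beta/2$. Since $V(\nu)\ge-c$, we have $|F|\le1/c+2$. Choose $K$ and $g$ as in (6). The events of $F\cup K$ partition $\Omega$ into at most $M$ cells, and $U=U_F$ is a union of cells. Call a cell $Z$ *heavy* if $Z\subseteq U$ and $\nu(Z)\ge c/M$.

A heavy cell is contained in one member of $F$ and is disjoint from another. So both classes $\{h\cap Z:h\in H\}$ and $\{Z\setminus h:h\in H\}$ contain $Z$. Both have VC dimension at most $d$. Apply Lemma 11 to each, with $\pi=\nu(\cdot\mid Z)$, and take the union of the two resulting sets. We obtain $B_Z\subseteq Z^d$ such that $\nu^d(B_Z)\le\beta\,\nu(Z)^d$ and

$$\mu(D)^d\le(d+1)\mu^d(B_Z) \tag{8}$$

for every $\mu$, whenever $D$ is $h\cap Z$ or $Z\setminus h$ and $\nu(D)\le\eta\,\nu(Z)$.

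Define two functions on $\Omega^d$:

$$k_1=\sum_{Z\text{ heavy}}\nu(Z)^{1-d}\,\mathbf 1_{B_Z},\qquad k_2=\sum_{\text{all cells }Z}\big(\mathbf 1_Z(\omega_1)-\nu(Z)\big)\big(\mathbf 1_Z(\omega_2)-\nu(Z)\big).$$

The payment is

$$s[\nu]=\mathbf 1_U(\omega_1)-c|F|-\lambda k_1-k_2.$$

We have $0\le k_1\le(M/c)^{d-1}$ and $|k_2|\le2$, so the range is bounded in terms of $d$ and $\epsilon$.

*Truthful reports score well.* Since $k_1(\nu)\le\beta$ and $k_2(\nu)=0$, every $\nu$ satisfies

$$s[\nu](\nu)\ge V(\nu)-\tfrac32\lambda\beta. \tag{9}$$

*Reports that score well are accurate.* Suppose $s[\nu](\mu)\ge V(\mu)-2\lambda\beta$, and keep the objects constructed from $\nu$. We have

$$V(\mu)-s[\nu](\mu)=\big(V(\mu)-\Phi(F,\mu)\big)+\lambda k_1(\mu)+\sum_Z\big(\mu(Z)-\nu(Z)\big)^2.$$

The three terms are nonnegative, so each is at most $2\lambda\beta$. Using Cauchy–Schwarz for the last one,

$$V(\mu)-\Phi(F,\mu)\le c,\qquad k_1(\mu)\le2\beta,\qquad\sum_Z|\mu(Z)-\nu(Z)|\le c. \tag{10}$$

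Fix $h\in H$, and write $g=g(h)$ and $D=h\triangle g$. Applying (7) to both $h$ and $g$ gives $\mu(D\setminus U)\le4c$.

Call a heavy cell *good* if $\nu(D\cap Z)\le\eta\,\nu(Z)$. The cells in $U$ that are not heavy have total $\nu$-mass at most $c$. By (6), so do the heavy cells that are not good. By (10), these two kinds of cell have total $\mu$-mass at most $3c$.

The event $g$ is constant on each cell, so $D\cap Z$ is $h\cap Z$ or $Z\setminus h$. Thus (8) applies on good cells, and Hölder's inequality gives

$$\Big(\sum_{Z\text{ good}}\mu(D\cap Z)\Big)^d\le\sum_{Z\text{ good}}\nu(Z)^{1-d}\mu(D\cap Z)^d\le(d+1)k_1(\mu)\le c^d.$$

Altogether $\mu(D)\le8c$. Also $|\mu(g)-\nu(g)|\le c$ by (10), and $\nu(D)\le c$ by (6). Hence $|\mu(h)-\nu(h)|\le10c=\epsilon$.

It follows that $\|\mu-\nu\|_H>\epsilon$ forces $s[\nu](\mu)<V(\mu)-2\lambda\beta$. By (9) applied to $\mu$, the regret is then at least $\lambda\beta/2$. ■

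The margin obtained from the removal lemma is extremely small. We do not know whether a polynomial margin is possible with exactly $d$ observations. The number of observations, however, cannot be reduced.

**Theorem 13**

*(a) If $\operatorname{VC}(H)=\infty$, then $\delta_m(H,\epsilon)=0$ for all $m$ and all $\epsilon<1/2$.*

*(b) For every $d\ge2$ there is a class $H_d$ on a countable set, with $\operatorname{VC}(H_d)\le d$, such that for all $m$ and $0<\epsilon\le1/2$,*

$$\delta_m(H_d,\epsilon)\le\binom md(2\epsilon)^d.$$

*In particular, the margin is zero for $m<d$.*

**Proof** (a) Start with a shattered set of size $2^Tn$. Let the children of a set be all its subsets of half the size, chosen uniformly, and continue to depth $T$. Label each set by its uniform distribution. Each child is at distance $1/2$ from its parent.

Whether we sample from the parent or from a random child, $m$ observations are distinct except with probability at most $m^2/n$. Conditioned on being distinct, they have the same law in both cases. So (3) gives $\delta_m(H,\epsilon)\le m^2/n+1/T$, where $n$ and $T$ are arbitrary.

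(b) For each $T\ge d$ we build a tree of sets, in which sets at depth $t\le T$ have size $q_t=2^{2^{2T-t}}$. Identify each set at depth $t<T$ with $\mathbb F_q^2$, where $q=q_{t+1}$. Its children are the graphs of the polynomials over $\mathbb F_q$ of degree at most $d-2$. Let $H_d$ consist of all sets in these trees, placed on disjoint ground sets. Add one outcome $\omega_0$ that belongs to no event.

Distinct siblings share at most $d-2$ points. Hence the events containing any given $d-1$ points form a chain under inclusion. If $S\cup\{a,b\}$ were a shattered set of size $d+1$, the events with traces $S\cup\{a\}$ and $S\cup\{b\}$ would contradict this. Thus $\operatorname{VC}(H_d)\le d$.

Label each set $A$ by the distribution that places mass $1-2\epsilon$ on $\omega_0$ and spreads mass $2\epsilon$ uniformly on $A$. Choose children uniformly. A child differs from its parent by $2\epsilon(1-1/q)>\epsilon$ on the child's own event.

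Except with probability $\binom md(2\epsilon)^d$, at most $d-1$ of the observations differ from $\omega_0$. Condition on their positions. Their first coordinates in $\mathbb F_q^2$ are independent and uniform, under both the parent and a random child. If these coordinates are distinct, polynomial interpolation shows that the second coordinates are also independent and uniform in both cases. We therefore have a tree as in Definition 5 with

$$\gamma=\binom md(2\epsilon)^d+\frac{d^2}{q_T}.$$

Apply (3) and let $T\to\infty$. ■

We can now state the full characterization.

**Theorem 14** *Let $H$ be a nonempty countable class of events in any measurable space.*

1. *$\operatorname{obs}(H)=1$ if and only if $H$ has finite Littlestone dimension.*
2. *$\operatorname{obs}(H)<\infty$ if and only if $H$ has finite VC dimension. In that case*
$$\operatorname{obs}(H)\le\max\{\operatorname{VC}(H),2\}.$$
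3. *For every $d\ge1$, the maximum of $\operatorname{obs}(H)$ over classes of VC dimension at most $d$ is exactly $\max\{d,2\}$.*

**Proof** Part 1 is Theorem 7, the case $L(H)=0$ being trivial. Part 2 combines Theorems 12 and 13(a). For $d\ge2$, part 3 follows from Theorem 13(b). For $d=1$, take the half-lines $(-\infty,t]$ with $t$ rational, which have VC dimension one and infinite Littlestone dimension. ■

## 5. General Securities, Geometric Classes, and Prediction Markets

The upper bound extends to linear properties with real payoffs. The *pseudo-dimension* of a family of functions $\varphi:\Omega\to[0,1]$ is the VC dimension of their subgraphs $\{(\omega,t):t<\varphi(\omega)\}$.

**Corollary 15** *The expectations of a countable family of measurable $[0,1]$-valued securities of pseudo-dimension $d$ are uniformly elicitable, in the supremum norm, with $\max\{d,2\}$ observations.*

**Proof** Let $u$ be uniform on $[0,1]$. The expectation of $\varphi$ under $\mu$ is the probability of its subgraph under $\mu\times u$. Apply Theorem 14 to the subgraphs, score the report $\nu\times u$, and average over the auxiliary coordinates. ■

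Geometric classes can need far fewer observations than their VC dimension. A *bracket of width $\epsilon$* under $\nu$ is a pair of events $A\subseteq A'$ with $\nu(A'\setminus A)\le\epsilon$. It covers the events lying between them. Braverman et al. (2021) proved that, under every probability measure on $\mathbb R^k$ and for $\epsilon\le1/2$, the halfspaces are covered by $(k/\epsilon)^{O(k)}$ brackets of width $\epsilon$.

**Theorem 16** *Let $H$ consist of subsets of $\mathbb R^k$, each a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$. Then $\delta_2(H,\epsilon)\ge c\,\epsilon^C$ for $0<\epsilon\le1$, where $c,C>0$ depend only on $k$ and $b$. In particular, halfspaces, boxes and balls need exactly two observations in every dimension.*

**Proof** Mapping a point to its monomials turns polynomial inequalities into halfspaces. Brackets pull back under this map. They also pass to complements, unions and intersections, with widths adding and counts multiplying. So every report $\nu$ admits a cover of $H$ by $N=O(\epsilon^{-C'})$ brackets of width $\epsilon/2$, with constants depending only on $k$ and $b$.

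Use (1) with an event chosen uniformly from the $2N$ bracket endpoints. If $|\mu(h)-\nu(h)|>\epsilon$, the probabilities of one endpoint of a bracket covering $h$ differ by more than $\epsilon/2$. The regret is thus at least $\epsilon^2/(8N)$ before rescaling. The three named classes have infinite Littlestone dimension, so one observation is insufficient. ■

Finally, consider a market scoring rule. A trader who moves the public forecast from $\nu$ to $\nu'$ receives $s[\nu']-s[\nu]$, evaluated on the observations. The price of a security $h$ is $\nu(h)$. We assume that a trader with belief $\mu$ regards the observations as independent draws from $\mu$.

Call the market *uniformly responsive* if for every $\epsilon>0$ there is $\delta>0$ with the following guarantee. Whenever some price differs from a trader's belief by more than $\epsilon$, moving the forecast to that belief earns her at least $\delta$ in expectation.

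**Theorem 17** *A uniformly responsive proper market scoring rule for $H$ with bounded worst-case loss, settled on one observation, exists if and only if $H$ has finite Littlestone dimension. If $H$ has VC dimension $d<\infty$, such a market exists when settled on $\max\{d,2\}$ observations.*

**Proof** Payments telescope, so the rules of Theorem 14 give markets that lose at most one. The expected profit from moving the forecast from $\nu$ to $\mu$ is the regret of $\nu$ under $\mu$. This proves both existence claims.

For necessity we allow unbounded real scores. Subtract the score of the initial forecast from every score. If the worst-case loss is $W$, then $0\le s[\mu](\mu)\le W$ for every finitely supported $\mu$. The upper bound in Theorem 7 used only the range of this function and linearity on finitely supported distributions. It therefore gives $\delta\le64W\epsilon^2/L(H)$ for $\epsilon\le1/4$, which forces $L(H)<\infty$. ■

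## References

J. Abernethy, Y. Chen, and J. Wortman Vaughan. Efficient market making via convex optimization, and a connection to online learning. *ACM Transactions on Economics and Computation*, 1(2), 2013.

J. Abernethy and R. Frongillo. A characterization of scoring rules for linear properties. In *COLT*, 2012.

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

N. Alon, D. Haussler, and E. Welzl. Partitioning and geometric embedding of range spaces of finite Vapnik–Chervonenkis dimension. In *SoCG*, 1987.

N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In *STOC*, 2019.

A. Aznag, R. Bowers, R. Cummings, J. Hartline, M. vonAllmen, and B. Waggoner. Sample complexity of peer prediction. arXiv:2608.16838, 2026.

M. Braverman, G. Kol, S. Moran, and R. Saxena. Near optimal distributed learning of halfspaces for two parties. In *COLT*, 2021.

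S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. In *COLT*, 2017.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15, 1994.

M. Dudík, X. Wang, D. Pennock, and D. Rothschild. Log-time prediction markets for interval securities. In *AAMAS*, 2021.

R. Frongillo and I. Kash. Vector-valued property elicitation. In *COLT*, 2015.

X. Gao and Y. Chen. An axiomatic characterization of continuous-outcome market makers. In *WINE*, 2010.

K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. In *COLT*, 2025.

W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics*, 166, 2007.

R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1), 2003.

N. Lambert, D. Pennock, and Y. Shoham. Eliciting properties of probability distributions. In *EC*, 2008.

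G. Lancien. On uniformly convex and uniformly Kadec–Klee renormings. *Serdica Mathematical Journal*, 21, 1995.

Y. Li, J. Hartline, L. Shan, and Y. Wu. Optimization of scoring rules. In *EC*, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

J. Matoušek. Bounded VC-dimension implies a fractional Helly theorem. *Discrete & Computational Geometry*, 31, 2004.

B. Nagle, V. Rödl, and M. Schacht. The counting lemma for regular $k$-uniform hypergraphs. *Random Structures & Algorithms*, 28, 2006.

G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20, 1975.

V. Rödl and J. Skokan. Regularity lemma for $k$-uniform hypergraphs. *Random Structures & Algorithms*, 25, 2004.

P. Simon. Type decomposition in NIP theories. *Journal of the European Mathematical Society*, 22, 2020.

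N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NIPS*, 2011.

T. Tao. A variant of the hypergraph removal lemma. *Journal of Combinatorial Theory, Series A*, 113, 2006.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16, 1971.
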